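# A One-Recursion Proof of the Conditional Central Limit Theorem for the On-Line Learning Gossip Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the main result of Bianchi, Clémençon, Morral and Jakubowicz on the on-line learning gossip algorithm (OLGA), a central limit theorem that holds conditionally on convergence to a given local minimizer. The original proof relies on a general theorem of Pelletier. We give a short, self-contained proof in which Taylor's formula yields a single scalar recursion. The recursion bears on a one-sided discrepancy defined by nonnegative test functions, and it controls the size of the error, its Gaussian limit and the conditioning at once. No martingale limit theorem, linearized companion process or preliminary moment bound on the iterates is needed.**

***Keywords*—stochastic approximation; gossip algorithm; conditional central limit theorem; Lindeberg's method**

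## I. Introduction

When a classifier is trained by a network of agents, limiting their communications adds noise to the learning process. Bianchi, Clémençon, Morral and Jakubowicz [1] measured this effect for OLGA, an algorithm in which each agent queries a random subset of the others. Their main result [1, Theorem 3] states that the rescaled estimation error is asymptotically Gaussian, given that the iterates converge to a prescribed nondegenerate local minimizer. Their proof checks the hypotheses of a theorem of Pelletier [2], which carries the probabilistic difficulty. Our purpose is to prove the whole result by elementary means.

Asymptotic normality of stochastic approximation goes back to Chung [3] and Sacks [4]. The usual proof splits the error into a linear part and a remainder. One bounds the moments of the former, shows that the latter is negligible, computes a limiting covariance, and applies a central limit theorem (CLT) for martingale arrays, see [5], [6]. The conditioning needs a further argument, since the noise is in general not a martingale increment under the conditional law. Fort [6] carries out this program in a framework broader than ours. The recent papers [7], [8] obtain convergence rates by coupling the algorithm with a discrete Ornstein–Uhlenbeck process, which is then analyzed separately.

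The argument closest to ours, and the most elementary we know of, is that of Fabian [9]. As presented by Renlund [10, Section 2], it uses Egorov's theorem and four scalar recursions. These concern the variance of a Gaussian model, a difference of characteristic functions, the second moment of a linearized process, and the distance from that process to the true one. The argument assumes almost sure convergence, so it does not address the conditioning.

The proof below uses one recursion and includes the conditioning. Several ingredients are borrowed. The one-step Gaussian replacement is Lindeberg's [11], in the operator form of Trotter [12]. Egorov's theorem and a contracting recursion appear in [9], [10], and recursions on distances defined by smooth test functions are the basis of the contraction method, see [13]. Discarding trajectories that leave a neighborhood of the target is also standard [6]. What we have not met in earlier work is the quantity to which these tools are applied: a *one-sided* discrepancy over *nonnegative, possibly unbounded* test functions. Nonnegativity makes the discarding free of cost. Unboundedness makes the linearization error a test function itself, so that no separate moment bound is required.

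Sections II and III recall the learning problem and the algorithm. Section IV states the theorem and explains the method, and Section V concludes. Complete proofs are given in the Appendix.

## II. Background

Throughout, $\mathbb I\{\mathcal E\}$ is the indicator of an event $\mathcal E$, and $\mu(f)=\int f\,d\mu$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or multilinear form.

### A. Objective

Let $(X,Y)$ be a random pair in $\mathsf X\times\{-1,+1\}$, and let $\mathcal V$ be a finite set of agents. Agent $v$ holds a decision function $h_v(x,\theta_v)$, differentiable in $\theta_v\in\mathbb R^{d_v}$ and square integrable under the law of $X$. With $D=\sum_v d_v$ and $\boldsymbol\theta=(\theta_v)_{v\in\mathcal V}\in\mathbb R^D$, the global decision and its quadratic risk are

$$H(x,\boldsymbol\theta)=\sum_{v\in\mathcal V}h_v(x,\theta_v),\qquad R(\boldsymbol\theta)=\tfrac12\,\mathbb E\big[(H(X,\boldsymbol\theta)-Y)^2\big].$$

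The agents seek to minimize $R$. We write $\nabla$ and $\nabla_v$ for gradients in $\boldsymbol\theta$ and $\theta_v$. For $i=0,1,2$, $\nabla_v^ih_v$ denotes the function $h_v$, its gradient and its Hessian respectively.

### B. Distributed Learning

In round $t$, agent $v$ receives a copy $(X_{t,v},Y_{t,v})$ of $(X,Y)$. It queries agent $w\ne v$ when $\delta^w_{t,v}=1$, where $\delta^w_{t,v}$ is a Bernoulli variable with parameter $p\in(0,1]$. The data pairs, the Bernoulli variables and the initial value $\boldsymbol\theta_1$ are mutually independent.

## III. The Algorithm (OLGA)

From the answers it receives, agent $v$ estimates the global decision by

$$\hat Y_{t+1,v}=h_v(X_{t+1,v},\theta_{t,v})+\frac1p\sum_{w\ne v}\delta^w_{t+1,v}\,h_w(X_{t+1,v},\theta_{t,w}).$$

It then takes a step of size $\gamma_t>0$:

$$\theta_{t+1,v}=\theta_{t,v}+\gamma_t\,(Y_{t+1,v}-\hat Y_{t+1,v})\,\nabla_vh_v(X_{t+1,v},\theta_{t,v}).\tag{1}$$

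Let $Z(\boldsymbol\theta)=(Z_v(\boldsymbol\theta))_{v\in\mathcal V}$ be the random vector multiplying $\gamma_t$ in (1) when one round is run from a fixed value $\boldsymbol\theta$. Given $\mathcal F_t=\sigma(\boldsymbol\theta_1,\dots,\boldsymbol\theta_t)$, the vector $(\boldsymbol\theta_{t+1}-\boldsymbol\theta_t)/\gamma_t$ has the law of $Z(\boldsymbol\theta)$ at $\boldsymbol\theta=\boldsymbol\theta_t$.

## IV. Performance Analysis

The hypotheses are those of [1, Assumption 3], up to a sign discussed in Remark 1.

**Assumption 1.** *The point $\boldsymbol\theta^\star$ satisfies $\nabla R(\boldsymbol\theta^\star)=0$. For each $v\in\mathcal V$, there is an open ball $\mathcal N_v$ centered at $\theta_v^\star$ such that the following hold.*

*(a) For every $x$, the function $h_v(x,\cdot)$ is of class $C^2$ on $\mathcal N_v$.*

*(b) The matrix $\nabla_v^2h_v(X,\theta_v^\star)$ is square integrable.*

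*(c) For some square-integrable $C(X)$, all $i\in\{0,1,2\}$ and all $\theta_v\in\mathcal N_v$,*
$$\|\nabla_v^ih_v(X,\theta_v)-\nabla_v^ih_v(X,\theta_v^\star)\|\le C(X)\,\|\theta_v-\theta_v^\star\|.$$

*(d) The symmetric matrix*
$$Q^\star=\mathbb E\big[\nabla H(X,\boldsymbol\theta^\star)\nabla H(X,\boldsymbol\theta^\star)^T+(H(X,\boldsymbol\theta^\star)-Y)\nabla^2H(X,\boldsymbol\theta^\star)\big]$$
*has smallest eigenvalue $L>0$.*

*(e) For some $b>4$ and $i\in\{0,1\}$, $\ \sup_{\theta_v\in\mathcal N_v}\mathbb E\|\nabla_v^ih_v(X,\theta_v)\|^b<\infty$.*

*(f) The following matrix is continuous in $\boldsymbol\theta$ at $\boldsymbol\theta^\star$:*
$$\Gamma_v(\boldsymbol\theta)=\mathbb E\Big[\Big((H(X,\boldsymbol\theta)-Y)^2+\frac{1-p}{p}\sum_{w\ne v}h_w(X,\theta_w)^2\Big)\nabla_vh_v(X,\theta_v)\nabla_vh_v(X,\theta_v)^T\Big].$$

*(g) $\Gamma^\star=\operatorname{diag}(\Gamma_v(\boldsymbol\theta^\star))_{v\in\mathcal V}$ is positive definite.*

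**Theorem 1.** (CONDITIONAL CLT, [1, Theorem 3]) *Let Assumption 1 hold, and let $\gamma_t=\gamma_0t^{-\alpha}$ with $\gamma_0>0$ and $0<\alpha\le1$. If $\alpha<1$, put $\eta=0$. If $\alpha=1$, assume $\gamma_0>1/(2L)$ and put $\eta=1/(2\gamma_0)$. Suppose that the event $\mathcal E=\{\boldsymbol\theta_t\to\boldsymbol\theta^\star\}$ has positive probability. Then, under $\mathbb P(\cdot\mid\mathcal E)$,*

$$u_t:=\gamma_t^{-1/2}(\boldsymbol\theta_t-\boldsymbol\theta^\star)$$

*converges in distribution to $\mu=\mathcal N(0,\Sigma)$, where $\Sigma$ is the only solution of*

$$(Q^\star-\eta I)\Sigma+\Sigma(Q^\star-\eta I)^T=\Gamma^\star.\tag{2}$$

This is slightly more than [1] asserts, since the restriction $\alpha>1/2$ and the global conditions of [1, Assumption 2] are not needed beyond the setting of Section II. The consistency results [1, Theorems 1 and 2] are neither used nor revisited. We also recover [1, Corollary 1].

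**Corollary 1.** (EXCESS RISK) *In the setting of Theorem 1 and under $\mathbb P(\cdot\mid\mathcal E)$, the sequence $\gamma_t^{-1}(R(\boldsymbol\theta_t)-R(\boldsymbol\theta^\star))$ converges in distribution to $\frac12U^T\Sigma^{1/2}Q^\star\Sigma^{1/2}U$, where $U\sim\mathcal N(0,I)$.*

**Remark 1.** (ON TWO MISPRINTS.) *The normalization is printed as $\sqrt{\gamma_t}$ in [1, Theorem 3], and as $\gamma_t$ in its corollary. Both must be inverted, since the printed sequences tend to zero on $\mathcal E$. Moreover, [1] requires $Q^\star$ to be Hurwitz, which would make the solution of (2) negative definite. That condition must bear on $-Q^\star$, the Jacobian of the mean field, and it then reads as (d).*

The proof studies the quantity

$$d_t=\sup_f\big\{\mathbb E[f(u_t)\mathbb I\{\mathcal E_t\}]-q\,\mu(f)\big\}.$$

Here $\mathcal E_t\in\mathcal F_t$ are decreasing events that approximate $\mathcal E$, the constant $q$ approximates $\mathbb P(\mathcal E)$, and $f$ ranges over nonnegative functions whose first three derivatives are bounded by $1$. There is no absolute value, so shrinking $\mathcal E_t$ can only lower $d_t$. Comparing one step of OLGA with a Gaussian step that preserves $\mu$ gives

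$$d_{t+1}\le\big(1-(L-\eta)\gamma_t\big)d_t+o(\gamma_t)(1+d_t).$$

This yields the asymptotic upper bound on $\mathbb E[f(u_t)\mid\mathcal E]$ for $0\le f\le1$. The lower bound follows on replacing $f$ by $1-f$.

**Remark 2.** (ON THE SCOPE.) *OLGA enters only through the three local properties in Lemma 1 below. The symmetry of $Q^\star$ is not essential either. If $A=Q^\star-\eta I$ is any matrix whose eigenvalues have positive real parts, choose coordinates in which $x^TAx\ge2a\|x\|^2$ for some $a>0$. Then $\|I-\gamma_tA\|\le1-a\gamma_t$ for large $t$, and the proof applies with $A\Sigma A^T$ in place of $A\Sigma A$.*

## V. Conclusion

The conditional CLT for OLGA follows from Taylor's formula, Egorov's theorem and one scalar recursion. The moment bound, the linearization, the covariance limit and the Gaussian approximation, which earlier proofs treat in turn, are all absorbed in that recursion. The argument is qualitative: it does not give the rates of [7], [8], nor does it cover the Markovian noise of [6].

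## Appendix - Technical Details

### Proof of Theorem 1

Put $A=Q^\star-\eta I$, a symmetric matrix whose eigenvalues $a_i$ have minimum $a=L-\eta>0$. In an orthonormal eigenbasis of $A$, equation (2) reads $(a_i+a_j)\Sigma_{ij}=\Gamma^\star_{ij}$. Its only solution is therefore the covariance matrix $\Sigma=\int_0^\infty e^{-sA}\Gamma^\star e^{-sA}\,ds$.

Let $\mathcal T$ be the set of $C^3$ functions $f:\mathbb R^D\to[0,\infty)$ whose derivatives of orders $1$, $2$ and $3$ have norm at most $1$ everywhere. Fix a positive multiple $\psi$ of $x\mapsto\sqrt{1+\|x\|^2}$ that belongs to $\mathcal T$.

*The Gaussian step.* We consider only $t$ so large that $\gamma_t\|A\|<1$ and $\Gamma^\star-\gamma_tA\Sigma A$ is positive definite, which is possible by (g). Set

$$B_t=I-\gamma_tA,\qquad \zeta_t\sim\mathcal N(0,\Gamma^\star-\gamma_tA\Sigma A),\qquad P_tf(x)=\mathbb E f(B_tx+\sqrt{\gamma_t}\,\zeta_t).$$

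For every $f\in\mathcal T$,

$$\mu(P_tf)=\mu(f)\qquad\text{and}\qquad\frac{P_tf}{1-a\gamma_t}\in\mathcal T.\tag{3}$$

The first claim holds because $B_t\Sigma B_t+\gamma_t(\Gamma^\star-\gamma_tA\Sigma A)=\Sigma$, by (2). For the second, $P_tf\ge0$, and differentiating under the expectation bounds its $j$-th derivative by $\|B_t\|^j\le1-a\gamma_t$ for $j=1,2,3$.

We use two lemmas, each about a single round of the algorithm. They are proved afterwards, and the first serves only to establish the second.

**Lemma 1.** *As $\boldsymbol\theta\to\boldsymbol\theta^\star$,*

$$\mathbb EZ(\boldsymbol\theta)=-Q^\star(\boldsymbol\theta-\boldsymbol\theta^\star)+o(\|\boldsymbol\theta-\boldsymbol\theta^\star\|),\qquad\operatorname{Cov}Z(\boldsymbol\theta)\to\Gamma^\star,\qquad\mathbb E\|Z(\boldsymbol\theta)\|^{b/2}=O(1).$$

**Lemma 2.** *Let $r_t\to0$ be deterministic. There is a deterministic sequence $0\le c_t\to0$ such that, for all large $t$ and all $f\in\mathcal T$,*

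$$\mathbb E[f(u_{t+1})\mid\mathcal F_t]\le P_tf(u_t)+c_t\gamma_t\,\psi(u_t)\quad\text{a.s. on }\{\|\boldsymbol\theta_t-\boldsymbol\theta^\star\|\le r_t\}.$$

*Localization.* Fix $\varepsilon>0$. By Egorov's theorem, $\boldsymbol\theta_t\to\boldsymbol\theta^\star$ uniformly on an event $\mathcal E'\subset\mathcal E$ with $\mathbb P(\mathcal E\setminus\mathcal E')\le\varepsilon$. Thus there are $t_0$ and a deterministic sequence $r_t\to0$ such that the decreasing events

$$\mathcal E_t=\{\|\boldsymbol\theta_k-\boldsymbol\theta^\star\|\le r_k\ \text{ for } t_0\le k\le t\}\in\mathcal F_t$$

satisfy $\mathcal E'\subset\bigcap_t\mathcal E_t\subset\mathcal E$. Choose $m\ge t_0$ so large that

$$q:=\mathbb P(\mathcal E_m)\le\mathbb P(\mathcal E)+\varepsilon,$$

and that, for all $t\ge m$, both (3) and Lemma 2 apply, with $c_t\le a/2$ and $c_t\,\mu(\psi)\le a\varepsilon/2$.

*The recursion.* For $t\ge m$, define

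$$d_t=\sup_{f\in\mathcal T}\big\{\mathbb E[f(u_t)\mathbb I\{\mathcal E_t\}]-q\,\mu(f)\big\}.$$

Taking $f=0$ shows that $d_t\ge0$. Also,

$$d_m=\sup_{f\in\mathcal T}\mathbb E\big[(f(u_m)-\mu(f))\,\mathbb I\{\mathcal E_m\}\big]<\infty,$$

because each $f$ is $1$-Lipschitz and $u_m$ is bounded on $\mathcal E_m$. For $f\in\mathcal T$,

$$\begin{aligned}
\mathbb E[f(u_{t+1})\mathbb I\{\mathcal E_{t+1}\}]
&\le\mathbb E[f(u_{t+1})\mathbb I\{\mathcal E_t\}]\\
&\le\mathbb E[P_tf(u_t)\mathbb I\{\mathcal E_t\}]+c_t\gamma_t\,\mathbb E[\psi(u_t)\mathbb I\{\mathcal E_t\}]\\
&\le q\,\mu(f)+(1-a\gamma_t)\,d_t+c_t\gamma_t\big(\mu(\psi)+d_t\big).
\end{aligned}$$

The first line uses $f\ge0$, and the second uses Lemma 2. The third applies the definition of $d_t$ to $P_tf/(1-a\gamma_t)$ and to $\psi$, using (3) and $q\le1$. Subtract $q\,\mu(f)$ and take the supremum over $f$. By the choice of $m$,

$$d_{t+1}-\varepsilon\le(1-a\gamma_t/2)(d_t-\varepsilon).$$

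Since $\sum_t\gamma_t=\infty$, it follows that $\limsup_td_t\le\varepsilon$.

*Passing to the limit.* Let $f\in\mathcal T$ with $f\le1$. As $\mathbb P(\mathcal E\setminus\mathcal E_t)\le\varepsilon$,

$$\limsup_t\mathbb E[f(u_t)\mathbb I\{\mathcal E\}]\le\varepsilon+q\,\mu(f)+\limsup_td_t\le\mathbb P(\mathcal E)\,\mu(f)+3\varepsilon.$$

Since $\varepsilon$ is arbitrary, $\limsup_t\mathbb E[f(u_t)\mid\mathcal E]\le\mu(f)$. The same holds for $1-f$, so $\mathbb E[f(u_t)\mid\mathcal E]\to\mu(f)$. For any smooth compactly supported $\phi$, we may take $f=\frac12+s\phi$ with $s>0$ small. Hence $\mathbb E[\phi(u_t)\mid\mathcal E]\to\mu(\phi)$ for all such $\phi$. As $\mu$ is a probability measure, this is convergence in distribution. ∎

### Proof of Lemma 1

Write $(X,Y)$ for the pair observed by agent $v$, and $\hat Y_v$ for its estimate of the global decision. Then

$$\|Z_v(\boldsymbol\theta)\|\le\|\nabla_vh_v(X,\theta_v)\|\,\Big(1+p^{-1}\sum_w|h_w(X,\theta_w)|\Big).$$

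By (e), both factors are bounded in $L^b$ near $\boldsymbol\theta^\star$. The Cauchy–Schwarz inequality gives the third claim.

Given $(X,Y)$, the variable $\hat Y_v$ has mean $H(X,\boldsymbol\theta)$ and variance $\frac{1-p}{p}\sum_{w\ne v}h_w(X,\theta_w)^2$. Therefore

$$\mathbb EZ(\boldsymbol\theta)=-\mathbb E[(H(X,\boldsymbol\theta)-Y)\nabla H(X,\boldsymbol\theta)],\qquad\mathbb E[Z_v(\boldsymbol\theta)Z_v(\boldsymbol\theta)^T]=\Gamma_v(\boldsymbol\theta).$$

Put $\Delta=\boldsymbol\theta-\boldsymbol\theta^\star$, and let a subscript $\star$ denote evaluation at $(X,\boldsymbol\theta^\star)$. By (a), (c) and Taylor's formula,

$$\begin{aligned}
H(X,\boldsymbol\theta)-Y&=(H_\star-Y)+\nabla H_\star^T\Delta+\tfrac12\Delta^T\nabla^2H_\star\,\Delta+O(\|\Delta\|^3),\\
\nabla H(X,\boldsymbol\theta)&=\nabla H_\star+\nabla^2H_\star\,\Delta+O(\|\Delta\|^2).
\end{aligned}$$

The remainders are measured in $L^2$, and all coefficients lie in $L^2$ by (b) and (e). Squaring the first line and taking expectations gives

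$$R(\boldsymbol\theta)=R(\boldsymbol\theta^\star)+\mathbb E[(H_\star-Y)\nabla H_\star]^T\Delta+\tfrac12\Delta^TQ^\star\Delta+O(\|\Delta\|^3).\tag{4}$$

Since $\boldsymbol\theta^\star$ is stationary, $\mathbb E[(H_\star-Y)\nabla H_\star]=0$. Multiplying the two lines and taking expectations now gives $\mathbb EZ(\boldsymbol\theta)=-Q^\star\Delta+O(\|\Delta\|^2)$, which implies the first claim.

Finally, the blocks $Z_v(\boldsymbol\theta)$ are independent. Hence $\operatorname{Cov}Z(\boldsymbol\theta)$ is block diagonal, with blocks $\Gamma_v(\boldsymbol\theta)-\mathbb EZ_v(\boldsymbol\theta)\,\mathbb EZ_v(\boldsymbol\theta)^T$. These tend to $\Gamma_v(\boldsymbol\theta^\star)$ by (f) and the first claim. ∎

### Proof of Lemma 2

Fix $\boldsymbol\theta$ with $\|\boldsymbol\theta-\boldsymbol\theta^\star\|\le r_t$, and put $u=\gamma_t^{-1/2}(\boldsymbol\theta-\boldsymbol\theta^\star)$. All $o(\cdot)$ and $O(\cdot)$ terms below refer to $t\to\infty$, and are uniform in such $\boldsymbol\theta$ and in $f\in\mathcal T$. By the definition of $\eta$,

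$$\sigma_t:=(\gamma_t/\gamma_{t+1})^{1/2}=(1+1/t)^{\alpha/2}=1+\eta\gamma_t+o(\gamma_t).$$

Given $\mathcal F_t$, when $\boldsymbol\theta_t=\boldsymbol\theta$, the vector $u_{t+1}$ is distributed as

$$\sigma_t\big(u+\sqrt{\gamma_t}\,Z(\boldsymbol\theta)\big)=B_tu+\sqrt{\gamma_t}\,\xi+e,$$

where $\xi=\sigma_t(Z(\boldsymbol\theta)-\mathbb EZ(\boldsymbol\theta))$ and

$$e=\big[\sigma_t(I-\gamma_tQ^\star)-B_t\big]u+\sigma_t\sqrt{\gamma_t}\,\big[\mathbb EZ(\boldsymbol\theta)+Q^\star(\boldsymbol\theta-\boldsymbol\theta^\star)\big].$$

The first bracket is $o(\gamma_t)$. By Lemma 1, the second has norm $o(\sqrt{\gamma_t})\|u\|$. Hence $\|e\|=o(\gamma_t)\|u\|$.

Let $\kappa=\min(b/2,3)>2$. Taylor's formula gives, for all $x,y\in\mathbb R^D$,

$$\big|f(x+y)-f(x)-\nabla f(x)^Ty-\tfrac12y^T\nabla^2f(x)\,y\big|\le\min(\|y\|^2,\|y\|^3)\le\|y\|^\kappa.$$

Both $\xi$ and $\zeta_t$ are centered, with covariance $\Gamma^\star+o(1)$ and $\kappa$-th moment $O(1)$. This holds for $\xi$ by Lemma 1 and for $\zeta_t$ by construction. Consequently, uniformly in $x$, each of $\mathbb Ef(x+\sqrt{\gamma_t}\,\xi)$ and $\mathbb Ef(x+\sqrt{\gamma_t}\,\zeta_t)$ equals

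$$f(x)+\tfrac{\gamma_t}{2}\operatorname{tr}\big(\Gamma^\star\nabla^2f(x)\big)+o(\gamma_t).$$

Take $x=B_tu$. Since $f$ is $1$-Lipschitz,

$$\mathbb Ef(B_tu+\sqrt{\gamma_t}\,\xi+e)\le P_tf(u)+o(\gamma_t)(1+\|u\|).$$

The lemma follows, because $1+\|u\|$ is at most a constant times $\psi(u)$. ∎

### Proof of Corollary 1

The linear term in (4) vanishes. On $\mathcal E$, we therefore have

$$\gamma_t^{-1}\big(R(\boldsymbol\theta_t)-R(\boldsymbol\theta^\star)\big)=\tfrac12u_t^TQ^\star u_t+o(1)\,\|u_t\|^2.$$

Theorem 1, the continuous mapping theorem and Slutsky's lemma give the result. ∎
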